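# Tractable Lipschitz Regularisation Costs the Fourth Root of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz regularisation certifies distributional robustness, and over a reproducing kernel Hilbert space it is a convex problem. We determine how much of this robustness can be obtained in polynomial time. Suppose that data in the unit ball of $\mathbb R^d$ are classified with a margin by a typical Gaussian kernel machine of constant degree, whose global Lipschitz constant is polylogarithmic in $d$. For every such data distribution, we efficiently learn an accurate predictor with certified Lipschitz constant $4d^{1/4}$. We then show that the exponent $1/4$ is optimal, assuming hypergraph planted clique hardness and local pseudorandom generators. Under a distribution shift of size $d^{-1/4+\epsilon}$, no efficient learner does better than chance, whatever model class it uses. The shifted examples cannot even be detected.

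## 1 Introduction

A model is seldom deployed on exactly the distribution that produced its training data. The robust Bayes framework allows for this by scoring a predictor $h$ by its largest risk over a set of nearby distributions. Write $R_\mu(h)$ for the hinge risk under $\mu$, and $\mathrm B(\mu,r)$ for the transportation cost ball of radius $r$. Then

$$R_{\mu,r}(h):=\sup_{\nu\in \mathrm B(\mu,r)}R_\nu(h)\ \le\ R_\mu(h)+r\operatorname{lip}(h).\tag{L}$$

Cranko et al. (2020) bound the slack in (L) in great generality, and then look for a model class in which the right hand side can be minimised. They propose kernel machines, which are universal and for which a Lipschitz constraint is convex. Their algorithm enforces the constraint through a computable upper bound.

This leaves open how close an efficient method can come to the best Lipschitz kernel machine. Hardness of computing Lipschitz constants would not settle the matter. A learner need not return a kernel machine, and need not certify anything. It may use a Lipschitz architecture, add noise, purify its input, or retrain at test time.

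Our main contribution, in Section 3, answers the question for typical kernel machines and arbitrary data distributions. Polynomially many examples suffice for robustness at radius $1/\operatorname{polylog}(d)$. In polynomial time the threshold is $d^{-1/4}$. Below it an efficient learner has vanishing robust risk. Above it, under two established hardness assumptions, no efficient learner improves on the zero function.

The lower bound, in Section 4, constructs adversarial examples that are computationally indistinguishable from clean examples of the opposite class. It holds although the target is Lipschitz on all of $\mathbb R^d$, and separates the classes by a distance within logarithmic factors of the diameter of the data.

The upper bound, in Section 5, is unconditional. It uses a convex penalty at the training points, followed by an explicit cutoff that makes the predictor Lipschitz everywhere. For worst-case rather than typical targets, the same algorithm attains the exponent $1/2$. We do not close the gap between $1/4$ and $1/2$ in that case.

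## 2 Preliminaries

Let $X$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mu$ denote a distribution on $X\times\{\pm1\}$. The hinge risk is $R_\mu(h):=\mathbb E_\mu[1-yh(x)]_+$. The ball $\mathrm B(\mu,r)$ consists of the laws of $(x',y)$ with $(x,y)\sim\mu$ and $\mathbb E\|x-x'\|\le r$. We write $\operatorname{lip}$ for the Euclidean Lipschitz constant on $\mathbb R^d$, so (L) is immediate. The map $\operatorname{clip}$ is the projection onto $[-1,1]$.

The Gaussian kernel $e^{-\|x-x'\|^2/2}$ has a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with orthonormal basis
$$e_\alpha(x):=x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!},\qquad \alpha\in\mathbb N_0^d$$
(Steinwart et al., 2006). Let $\mathcal H_m$ be the span of the $e_\alpha$ with $|\alpha|\le m$. The degree $m$ is fixed and $d\to\infty$. Constants $C$, and those hidden in asymptotic notation, may depend on $m$ and $\epsilon$.

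Our *typical machine* is
$$f_\star:=\frac{L}{\sqrt d}\sum_{|\alpha|\le m}\xi_\alpha e_\alpha-2e_0,\qquad L:=(\log d)^{4m},\tag{1}$$
where the $\xi_\alpha$ are independent standard Gaussians. The sum is the Gaussian process of the kernel, truncated at degree $m$, so its direction in $\mathcal H_m$ is uniformly random. The last term is an offset.

**Proposition 1.** *With probability $1-o(1)$, we have $\operatorname{lip}(f_\star)\le CL$ and $d^{(m-1)/2}\le\|f_\star\|_{\mathcal H}\le d^{m/2}$.*

An algorithm is *efficient* if it runs in randomised polynomial time, possibly with polynomial advice that depends only on the input size. Our own learner needs no advice. Real inputs are read to polynomially many bits. As is customary, we describe reductions with exact reals; see Ma and Wu (2015) for the discretisation.

A *learner* is an efficient algorithm that draws examples from $\mu$ and returns a polynomial-size circuit computing some $h:\mathbb R^d\to\mathbb R$. No other restriction is placed on $h$.

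The lower bound uses two assumptions.

**Assumption 1 (hypergraph planted clique).** *Fix $m\ge3$ and $\kappa<1/2$. Consider the uniformly random $m$-uniform hypergraph on $N$ vertices, and the same hypergraph with a clique added on $\lceil N^\kappa\rceil$ random vertices. No efficient algorithm distinguishes these, with both error probabilities at most $1/3$, for infinitely many $N$.*

**Assumption 2 (local pseudorandom generators).** *For every $a>1$ there are a constant $q$ and maps $\psi:\{\pm1\}^\ell\to\{\pm1\}^{\lceil \ell^a\rceil}$, one for each $\ell$, with the following properties. Each output bit depends on at most $q$ input bits. Every efficient algorithm distinguishes $\psi(s)$, for uniform $s$, from a uniform string with advantage $\ell^{-\omega(1)}$.*

The first is the usual basis for hardness in tensor estimation (Zhang and Xia, 2018; Luo and Zhang, 2020). The second grew out of a candidate of Goldreich (2000); see Applebaum and Kachlon (2019). It is widely used in cryptography and learning theory (Jain et al., 2021; Daniely and Vardi, 2021).

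The main text gives proof sketches. Full proofs are in the supplementary material.

## 3 Distributional robustness

We can now state the main result.

**Theorem 1.** *Fix $\epsilon\in(0,1/4)$.*

*(a) For every $m\ge1$ there is a learner whose output always satisfies $\operatorname{lip}(h)\le4d^{1/4}$ and which has the following property. With probability $1-o(1)$ over $f_\star$, for every $\mu$ and every $r\ge0$,*
$$\mathbb E\,R_{\mu,r}(h)\le R_\mu(f_\star)+4rd^{1/4}+1/d.$$

*(b) Suppose Assumptions 1 and 2 hold. There is an $m_0=m_0(\epsilon)$ with the following property. For every $m\ge m_0$ there is a random distribution $\mu$, jointly distributed with $f_\star$, such that $R_\mu(f_\star)=0$ with probability $1-o(1)$, and every learner satisfies*
$$\mathbb E\,R_{\mu,r}(h)\ge1-o(1)\qquad\text{at } r=d^{-1/4+\epsilon}.$$
*Here the expectation includes the choice of $\mu$.*

*Proof sketch.* Part (a) combines (L) with the algorithm of Section 5. For (b), Theorem 2 below moves the negative class by at most $r$ and makes it indistinguishable from the positive class. The clipped predictor then has nearly the same mean on both classes. ∎

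The zero function has robust risk exactly $1$, so (b) excludes any nontrivial robustness. By (L), it also excludes any nontrivial value of the regularised objective.

**Corollary 1.** *In the setting of Theorem 1(b), with probability $1-o(1)$,*
$$R_\mu(f_\star)+r\operatorname{lip}(f_\star)\le d^{-1/4+\epsilon+o(1)},$$
*whereas every learner has $\mathbb E[R_\mu(h)+r\operatorname{lip}(h)]\ge1-o(1)$. In particular, a learner whose output always satisfies $\operatorname{lip}(h)\le d^{1/4-2\epsilon}$ has $\mathbb E R_\mu(h)\ge1-o(1)$.*

**Remark 1.** The obstacle is computational, and it is specific to robustness. An ordinary support vector machine attains $R_\mu=o(1)$ in polynomial time. Stochastic gradient descent over the convex set
$$\{f\in\mathcal H_m:\|f\|_{\mathcal H}\le d^{m/2},\ \operatorname{lip}(f)\le CL\}$$
attains $R_{\mu,r}=o(1)$ from polynomially many examples whenever $r=o(1/L)$, if the cost of projecting onto this set is ignored.

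Bubeck et al. (2019) and Degwekar et al. (2019) were the first to construct tasks that are easy to learn but hard to learn robustly. Their robust classifiers use cryptographic secrets, and their attacks are public and efficient. Such a task cannot have a robust kernel machine of polynomial norm, because a support vector machine trained on attacked examples would then succeed.

Awasthi et al. (2019) consider a natural class, quadratic threshold functions. They prove a polylogarithmic loss in radius for learners that must return a member of that class. Lange et al. (2026a) ask whether some class of robust functions can be learned efficiently only with non-robust hypotheses; see also Lange et al. (2026b) on proper learning of Lipschitz functions. Theorem 1 shows that Lipschitz kernel machines are such a class when the input distribution is unrestricted.

## 4 Adversarial learning

An adversarial example is a small perturbation of an input that changes the prediction. Many defences try to recognise such inputs, and then reject or repair them. The next result applies to all efficient defences of this kind.

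**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix $\epsilon\in(0,1/4)$ and $m\ge m_0(\epsilon)$, and let $r=d^{-1/4+\epsilon}$. There are random distributions $\mu_+,\mu_-,\nu_-$ on $X$, jointly distributed with $f_\star$, with the following properties.*

1. *With probability $1-o(1)$, we have $f_\star\ge1$ almost surely under $\mu_+$, and $f_\star\le-1$ almost surely under $\mu_-$.*
2. *There is a coupling of $z\sim\mu_-$ and $z'\sim\nu_-$ with $\|z-z'\|_\infty\le r/\sqrt d$, and hence $\|z-z'\|\le r$, almost surely.*
3. *Every efficient algorithm with sampling access to $\mu_+$ and $\mu_-$ distinguishes one draw from $\nu_-$ from one draw from $\mu_+$ with advantage $o(1)$. The probabilities include the choice of the distributions.*

*Proof sketch.* Split the input into polylogarithmically many blocks, and give each block a multilinear form $Y$ of degree $m$. A negative example looks Gaussian in every block. In a positive example, a random half of the blocks are tilted towards large values of their forms. A few blocks are *genuine*, meaning that their forms are pieces of $f_\star$. The rest are *decoys*.

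In a decoy, the Gaussian-looking vector is generated from a short seed. The adversary writes this seed into a secret subspace, which takes only a small perturbation. The form $Y$ contains a hidden polynomial that reads the seed and reruns the generator. It thereby imitates the rank-one tensor that would explain the perturbed vector as a tilted one.

The imitation is exact up to terms of high degree in the secret subspace. Under Assumption 1, the Gaussian part of $Y$ conceals these terms, even from an observer who sees the perturbed vector. Under Assumption 2, the training data reveal nothing further. The genuine blocks cannot be attacked, but they are too few for this to be noticed. ∎

Thus any efficient rule that accepts clean positive examples also accepts the perturbed negative ones. The rule may be randomised, may abstain, and may revisit the training data after seeing its input.

The decoys are related to the undetectable backdoors of Goldwasser et al. (2022); see also Bogdanov et al. (2026). We need a different guarantee: the model and a triggered input must *jointly* resemble an honest model and an honest input. Our reduction uses the Gaussianisation of Ma and Wu (2015), and the device of applying a contraction and then completing the covariance (cf. Brennan and Bresler, 2020). Chen et al. (2022) used local generators to fool discriminators in generative modelling. The main new ingredient here is the polynomial of Lemma 2.

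**Remark 2.** The shift is chosen independently of the learner. It uses the seed behind each example, and we do not claim that $z'$ can be computed from $z$ alone. Part 3 concerns one test point at a time, which is what a risk measures. It does not cover learners that receive a batch of shifted data.

**Remark 3.** The lower bound also applies to the inverse kernel $(2-x^\top x')^{-1}$ used by Cranko et al. (2020). The polynomial $e^{\|x\|^2/2}f_\star(x)$ has polynomial norm in that RKHS, is $CL$-Lipschitz on $X$, and has at least the margin of $f_\star$.

## 5 Lipschitz regularisation for kernel methods

Existing tractable methods fall well short of the threshold. Gaussian smoothing at scale $\sigma$ certifies a constant of order $1/\sigma$ but moves each point by $\sigma\sqrt d$, so its standard guarantee loses a factor $\sqrt d$ (cf. Cohen et al., 2019). Recent methods for adversarial training of kernel machines perturb in feature space (Ribeiro et al., 2025) or linearise the loss (Yadav et al., 2026). The bound $\lambda_{\max}(G^\top G)^{1/2}$ of Cranko et al. (2020) is at least $(1-o(1))d^{(m-1)/2}$ for $f_\star$, as shown in Section C.3.

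Cranko et al. also observe that constraining the gradient at sampled points may require exponentially many points. We nevertheless penalise derivatives only at the training points, and deal with all other points by a cutoff.

### 5.1 A Lipschitz cutoff

For a symmetric tensor $S$ of order $j$, let $\|S\|_\flat$ be the operator norm of its $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ unfolding. For $f=Pe^{-\|\cdot\|^2/2}\in\mathcal H_m$, put
$$D_j(x):=\nabla^jP(x)/j!,\qquad \gamma_f(x):=\max_{1\le j\le m}\|D_j(x)\|_\flat^{1/j}.$$
Given $\Lambda\ge1$, define
$$h_f(x):=\frac{\Lambda}{\max\{\Lambda,\gamma_f(x)\}}\operatorname{clip}f(x)\qquad(x\in X).\tag{2}$$
Extend $h_f$ to $\mathbb R^d$ by first projecting onto $X$. We train with the loss
$$\phi(f;x,y):=[1-yf(x)]_++\sum_{j=1}^m\big[\Lambda^{-j}\|D_j(x)\|_\flat-1\big]_+,\tag{3}$$
which is convex in $f$.

**Theorem 3.** *Every $f\in\mathcal H_m$ satisfies $\operatorname{lip}(h_f)\le4\Lambda$. For every $\mu$ and $B>0$, stochastic gradient descent on (3) with $N$ examples runs in time $Nd^{O(m)}$ and returns an $\hat f$ with*
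$$\mathbb E\,R_\mu(h_{\hat f})\le\inf\Big\{R_\mu(f):f\in\mathcal H_m,\ \|f\|_{\mathcal H}\le B,\ \sup_X\gamma_f\le\Lambda\Big\}+\frac{8B}{\sqrt N}.$$

*Proof sketch.* The rate of change of each $D_j$ is controlled by $D_{j+1}$. This makes the cutoff in (2) a $2\Lambda$-Lipschitz function, whatever $f$ is. The cutoff is also small wherever $f$ is steep. Finally, $\phi$ dominates the hinge loss of $h_f$. ∎

The function $\gamma_f$ is a variant of the $\gamma$-invariant of Smale (1986), whose reciprocal is known to vary slowly. Unfolding as a certificate for random tensors is familiar from tensor PCA (Richard and Montanari, 2014).

### 5.2 The size of the threshold

It remains to choose $\Lambda$ so that the target is among the competitors in Theorem 3.

**Proposition 2.** *With probability $1-o(1)$, we have $\sup_X\gamma_{f_\star}\le d^{1/4}$. For every $f\in\mathcal H_m$, we have $\sup_X\gamma_f\le\max\{C\operatorname{lip}(f),\sqrt d\}$.*

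The first bound is uniform over $X$. This is why the data distribution in Theorem 1(a) may depend on $f_\star$ arbitrarily.

## 6 Conclusion

Kernel machines make Lipschitz regularisation convex and statistically efficient. Under Assumptions 1 and 2 they do not make it tractable, and no change of model class repairs this. For typical machines of large constant degree, the best efficiently attainable Lipschitz constant has exponent $1/4$ in the dimension. A convex penalty followed by a cutoff attains that exponent. Whether it is attainable for every Lipschitz machine remains open.

## References

- Applebaum, B. and Kachlon, E. (2019). Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. *FOCS*.
- Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. *STOC*.
- Awasthi, P., Dutta, A. and Vijayaraghavan, A. (2019). On robustness to adversarial examples and polynomial optimization. *NeurIPS*.
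- Bogdanov, A., Rosen, A. and Vafa, N. (2026). Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Bubeck, S., Lee, Y. T., Price, E. and Razenshteyn, I. (2019). Adversarial examples from computational constraints. *ICML*.
- Chen, S., Li, J., Li, Y. and Meka, R. (2022). Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*.
- Cohen, J., Rosenfeld, E. and Kolter, J. Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Cranko, Z., Shi, Z., Zhang, X., Nock, R. and Kornblith, S. (2020). Generalised Lipschitz regularisation equals distributional robustness. arXiv:2002.04197.
- Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
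- Degwekar, A., Nakkiran, P. and Vaikuntanathan, V. (2019). Computational limitations in robust classification and win-win results. *COLT*.
- Goldreich, O. (2000). Candidate one-way functions based on expander graphs. *ECCC*.
- Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*.
- Goldwasser, S., Kim, M., Vaikuntanathan, V. and Zamir, O. (2022). Planting undetectable backdoors in machine learning models. *FOCS*.
- Jain, A., Lin, H. and Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *STOC*.
- Lange, J., Marcussen, C. and Vasilyan, A. (2026a). Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852.
- Lange, J., Marcussen, C. and Vasilyan, A. (2026b). Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700.
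- Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- Luo, Y. and Zhang, A. (2020). Open problem: Average-case hardness of hypergraphic planted clique detection. *COLT*.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*.
- Ribeiro, A., Vävinggren, D., Zachariah, D., Schön, T. and Bach, F. (2025). Kernel learning with adversarial features. arXiv:2510.20883.
- Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Smale, S. (1986). Newton's method estimates from data at one point. In *The Merging of Disciplines*. Springer.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*.
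- Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.
- Yadav, R. K., Ghosh, T., Ahir, S., Pandit, P. and Bhagoji, A. (2026). Adversarial robustness of kernel machines: A comprehensive analysis. arXiv:2611.07474.
- Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*.

# Supplementary Material

## A Preliminaries

The injective norm $\|Y\|_{\rm inj}$ of an array is the maximum of its multilinear form over unit vectors. Spaces of arrays otherwise carry the Frobenius norm. A quantity is *negligible* if it is $d^{-\omega(1)}$. The sizes $d,n,\ell,N$ in Section B are polynomially related, so it does not matter which one is used here. We rely on four standard facts.

**Fact 1** (Tomioka and Suzuki, 2014; Davidson and Szarek, 2001). A standard Gaussian array of shape $n_1\times\dots\times n_i$ has injective norm at most $C_i(\sum_l n_l)^{1/2}$, except with probability $e^{-\sum_l n_l}$. A standard Gaussian $n\times n'$ matrix has operator norm at most $\sqrt n+\sqrt{n'}+u$, except with probability $e^{-u^2/2}$.

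**Fact 2** (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Let $\mathcal K\subseteq\mathbb R^n$ be a convex body that contains the unit ball and has polynomial diameter. Let $\mathcal V$ be convex on $\mathcal K$, with polynomial Lipschitz constant. Given membership and evaluation oracles, the density proportional to $e^{-\mathcal V}$ on $\mathcal K$ can be sampled in polynomial time to any inverse polynomial accuracy in total variation.

**Fact 3** (Goldstein, 2010). For independent uniform signs $\omega_p$, the 1-Wasserstein distance between the law of $\sum_p c_p\omega_p$ and $N(0,\|c\|^2)$ is at most $C\sum_p|c_p|^3/\|c\|^2\le C\|c\|_\infty$.

**Fact 4** (Shalev-Shwartz and Ben-David, 2014, Ch. 14). Consider a convex $\rho$-Lipschitz loss and a closed convex set that contains $0$ and lies in the ball of radius $B$. Averaged projected stochastic gradient descent with $N$ examples has expected excess risk at most $\rho B/\sqrt N$.

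## B Technical results on distributional robustness and adversarial learning

Fix $m\ge4$. A *block* is a tuple $x=(x_1,\dots,x_m)\in(\mathbb R^n)^m$, and we call its components *slots*. Let $\mathcal N$ be the law of a block with independent $N(0,1/n)$ coordinates. Write $x^\otimes:=x_1\otimes\dots\otimes x_m$ and $Y(x):=\langle Y,x^\otimes\rangle$.

In this section $G$ denotes a standard Gaussian array in $(\mathbb R^n)^{\otimes m}$. Put $\lambda:=\eta\sqrt n$, for a small constant $\eta=\eta(m)>0$. A *spiked pair* is
$$(G+\lambda x^\otimes,\ x),\qquad x\sim\mathcal N\text{ independent of }G.$$

### B.1 Tilted blocks

**Lemma 1.** *For sufficiently small $\eta$ there is an efficient randomised map $\mathsf S$ from arrays to blocks with the following properties.*

1. *For every $Y$, the block $x=\mathsf S(Y)$ has $\max_l\|x_l\|\le2$, and either $x=0$ or $Y(x)\ge\lambda/2$.*
2. *The pair $(G,\mathsf S(G))$ is within total variation $O(1/n)$ of a spiked pair.*

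*Proof.* Let $\mathcal K:=\{x:\max_l\|x_l\|\le2\}$. Conditioning a spiked pair on $x\in\mathcal K$ changes its law by $e^{-\Omega(n)}$. After this conditioning, the law $\pi_Y$ of $x$ given the array $Y$ has density proportional to $e^{-\mathcal V_Y}$ on $\mathcal K$, where
$$\mathcal V_Y(x):=\frac n2\sum_l\|x_l\|^2-\lambda Y(x)+\frac{\lambda^2}2\prod_l\|x_l\|^2.$$

We first compare the law of $Y$ with that of $G$. Let $x,\tilde x$ be independent draws from the conditioned prior. Put $\rho_l:=\langle x_l,\tilde x_l\rangle$ and $Z:=\lambda^2\prod_l\rho_l$. The $\chi^2$ divergence between the two laws is $\mathbb Ee^Z-1$.

The $\rho_l$ are independent, symmetric, bounded by $4$, and sub-Gaussian with variance proxy $O(1/n)$. Hence $(\mathbb EZ^4)^{1/2}=O(n^{2-m})$. Also $2|Z|\le4^{m-2}\lambda^2(\rho_1^2+\rho_2^2)$, so $\mathbb Ee^{2|Z|}=O(1)$ for small $\eta$. Therefore
$$\chi^2=\mathbb E\cosh Z-1\le\mathbb E\big[Z^2e^{|Z|}\big]=O(n^{2-m})=O(n^{-2}).$$
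It follows that a spiked pair is within total variation $O(1/n)$ of $(G,x)$ with $x\sim\pi_G$.

On $\mathcal K$, the Hessian of $\mathcal V_Y$ is at least $(n-C\lambda\|Y\|_{\rm inj}-C\lambda^2)I$. By Fact 1, for small $\eta$ the function $\mathcal V_G$ is convex and $O(n)$-Lipschitz, except with probability $e^{-\Omega(n)}$.

Define $\mathsf S(Y)$ by running the sampler of Fact 2 with accuracy $1/n$, stopped at a fixed polynomial time bound. Keep the result if it lies in $\mathcal K$ and satisfies $Y(x)\ge\lambda/2$. Otherwise return $0$. This gives part 1.

In a spiked pair, $Y(x)=G(x)+\lambda\prod_l\|x_l\|^2\ge\lambda/2$ except with probability $e^{-\Omega(n)}$. So the final test changes the joint law by $O(1/n)$, which gives part 2. ∎

### B.2 A polynomial that recognises every seed

A *seed* is a vector $s=(s_0,\dots,s_\ell)\in\{1\}\times\{\pm1\}^\ell$. The *weight* of a polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative.

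**Lemma 2.** *Fix $q,j\ge1$, put $D:=q(2j-1)$, and fix $m\ge j(D+1)$. Let $\Psi$ map seeds to $\{\pm1\}^M$, with each output depending on at most $q$ bits. There is a homogeneous polynomial $\Phi(a,b)$ of degree $m$ on $\mathbb R^M\times\mathbb R^{\ell+1}$ such that, for every seed $s$,*
$$\Phi(a,us+v)=u^m+E_s(u,a,v)\qquad\text{whenever }u=\langle\Psi(s),a\rangle.\tag{B.1}$$
*Here $E_s$ is homogeneous of degree $m$, and each of its monomials has degree at least $j$ in $v$. The part of $E_s$ of degree $i$ in $v$ has weight at most $CM^{i/j}$. Both $\Phi$ and $E_s$ can be computed in time polynomial in $M$ and $\ell$.*

*Proof.* Let
$$\rho(t):=\int_0^t(1-w^2)^{j-1}\,dw\Big/\int_0^1(1-w^2)^{j-1}\,dw.$$
This polynomial has degree $2j-1$, and $\rho(\pm1+t)\mp1$ is divisible by $t^j$.

Let $\tilde\Psi_p$ be the multilinear polynomial in $s_1,\dots,s_\ell$ that agrees with $\Psi_p$. It involves at most $q$ variables and has weight at most $2^q$. Define
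$$Q(a,b):=\sum_{p=1}^Ma_p\,b_0^D\,\tilde\Psi_p\big(\rho(b_1/b_0),\dots,\rho(b_\ell/b_0)\big).$$
The factor $b_0^D$ clears all denominators, so $Q$ is a homogeneous polynomial of degree $D+1$. Now put
$$\Phi:=\sum_{i=0}^{j-1}\binom mi\,b_0^{\,m-(D+1)i}\,\big(Q-b_0^{D+1}\big)^i.$$
This is a homogeneous polynomial of degree $m$, and it does not depend on any seed.

Fix $s$ and substitute $b=us+v$. Then $b_0=u+v_0$, and $b_c=s_cb_0+(v_c-s_cv_0)$ for $c\ge1$. By the flatness of $\rho$ at $\pm1$, the coefficient of $a_p$ in $Q$ equals $\Psi_p(s)b_0^D+\Delta_p(u,v)$. Here $\Delta_p$ is homogeneous of degree $D$, has weight at most $C$, and has degree at least $j$ in $v$ in every monomial.

Put $\Delta:=\sum_pa_p\Delta_p$. When $u=\langle\Psi(s),a\rangle$, we obtain
$$Q-b_0^{D+1}=(u-b_0)b_0^D+\Delta=-v_0b_0^D+\Delta.$$
Insert this into $\Phi$ and expand in powers of $\Delta$. The terms free of $\Delta$ sum to
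$$\sum_{i<j}\binom mi b_0^{m-i}(-v_0)^i=u^m-\sum_{i\ge j}\binom mi b_0^{m-i}(-v_0)^i,$$
because $b_0-v_0=u$. The last sum has weight at most $C$ and degree at least $j$ in $v$.

For $k\ge1$, the terms containing $\Delta^k$ have weight at most $CM^k$, and each of their monomials has degree at least $kj$ in $v$. They therefore contribute to degree $i$ only if $k\le i/j$. This proves the weight bound. All degrees are constant, so the expansions take polynomial time. ∎

### B.3 Decoy blocks

Put
$$\delta:=\epsilon/3,\qquad \theta:=n^{-1/4+2\delta},\qquad \ell:=\lceil n^\delta\rceil,\qquad \tau:=\frac{\theta^2}{\ell+1},\qquad j:=\lceil10/\delta\rceil.$$
Apply Assumption 2 with $a=5/\delta$, and let $q$ be the resulting locality. Define
$$m_0(\epsilon):=j\big(q(2j-1)+1\big),$$
and assume $m\ge m_0(\epsilon)$.

Let $\psi(s)$ be the first $mn^4$ output bits of the generator on input $(s_1,\dots,s_\ell)$. Put $\Psi(s):=(\psi(s),s)$, which has length $M\le n^5$ for large $n$. Let $\hat\Phi$ be the symmetric $m$-linear form of the polynomial $\Phi$ from Lemma 2.

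Partition the indices of $\psi$ into sets $I_{li}$ of size $n^3$, one for each slot $l\le m$ and coordinate $i\le n$. A *key* consists of the following independent matrices, for each $l$.

- $U_l\in\mathbb R^{n\times mn^4}$. Row $i$ has independent $N(0,(1-\theta^2)n^{-4})$ entries on $I_{li}$, and zeros elsewhere.
- $V_l\in\mathbb R^{n\times(\ell+1)}$. Its entries are independent $N(0,\tau/n)$.

Write $A_l:=[U_l\ \ V_l]$. Define an array $F$, through its multilinear form, and blocks $x'(s)$ by
$$F(z_1,\dots,z_m):=\hat\Phi\big((A_l^\top z_l,\ V_l^\top z_l/\tau)_{l\le m}\big),\qquad x'_l(s):=A_l\Psi(s).$$
For each fixed $s$, the block $x'(s)$ has law $\mathcal N$ over the choice of key.

The *decoy array* is $Y:=G+\lambda F$, with $G$ independent of the key. A *decoy pair* is $(Y,x'(s))$, for a uniform seed $s$.

The next lemma supplies the unperturbed blocks.

**Lemma 3.** *There is an efficient randomised map $\mathsf T$, from a key and a string $\omega\in\{\pm1\}^{mn^4}$ to a block, with the following properties.*

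1. *For every key, a uniform $\omega$ gives an output with law $\mathcal N$.*
2. *Write $x(s)$ for the output on $\omega=\psi(s)$. For a random key and a uniform seed, with probability $1-O(n^{-1/5})$,*
$$\|x(s)-x'(s)\|_\infty\le2\theta n^{-1/2}\log n.$$

*Proof.* We treat each coordinate $(l,i)$ separately. Let $c$ be row $i$ of $U_l/\sqrt{1-\theta^2}$, restricted to $I_{li}$, and put $S:=\sum_pc_p\omega_p$. If $\|c\|_\infty>1$, which has negligible probability, output a fresh $N(0,1/n)$ variable.

Otherwise round each $c_p$ to a multiple of $n^{-5}$, and let $\bar S$ be the resulting sum. Then $|S-\bar S|\le n^{-2}$. The sum $\bar S$ takes polynomially many values, so its law under uniform $\omega$ can be computed by dynamic programming. Output the randomised quantile transform of $\bar S$ from this law to $N(0,1/n)$. The sets $I_{li}$ are disjoint, which gives part 1.

On the line, the quantile coupling attains the 1-Wasserstein distance. By Fact 3, for uniform $\omega$ the expected distance between the output and $S$ is at most
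$$2n^{-2}+C\,\mathbb E\|c\|_\infty+\mathbb E\big|\|c\|-n^{-1/2}\big|+n^{-\omega(1)}=O(n^{-2}\log n).$$
By Markov's inequality and a union bound, all $mn$ such distances are at most $n^{-3/4}$ with probability $1-O(n^{-1/5})$. This event can be tested efficiently given the key. By Assumption 2, the same bound therefore holds for $\omega=\psi(s)$.

For fixed $s$ and $\omega=\psi(s)$, the corresponding coordinate of $x'(s)$ is $\sqrt{1-\theta^2}\,S+(V_ls)_i$. Over the choice of key, its difference from $S$ is a centred Gaussian of variance at most $2\theta^2/n$. Except with negligible probability, all these differences are at most $\theta n^{-1/2}\log n$. Since $n^{-3/4}\le\theta n^{-1/2}$, part 2 follows. ∎

**Lemma 4.** *Under Assumption 1, every efficient algorithm distinguishes a decoy pair from a spiked pair with advantage at most $n^{-1/4}$, for all large $n$.*

*Proof.* We express $F-x'^\otimes$ through vectors that can be taken from a planted clique, and then simulate it.

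*Step 1: separating the visible part of the key.* Fix $s$, write $x'=x'(s)$, and put
$$W_l:=V_l-\tau x'_ls^\top.$$
The entry $(V_l)_{ic}$ has covariance $\tau s_c/n$ with $(x'_l)_i$. Hence $W_l$ is independent of $x'_l$. Its rows are independent and identically distributed centred Gaussians, with covariance at most $(\tau/n)I$.

Obtain $U_l^\perp$ from $U_l$ by projecting row $i$ orthogonally to the restriction of $\psi(s)$ to $I_{li}$. Then $x'_l$, $U_l^\perp$ and $W_l$ are independent. They determine the key through
$$V_l=\tau x'_ls^\top+W_l,\qquad (U_l)_{ip}=(U_l^\perp)_{ip}+n^{-3}\psi_p(s)\big((1-\theta^2)x'_l-W_ls\big)_i\quad(p\in I_{li}).\tag{B.2}$$

For a vector $z$ in slot $l$, set
$$u=\langle x'_l,z\rangle,\qquad a=A_l^\top z,\qquad v=W_l^\top z/\tau.$$
Then $u=\langle\Psi(s),a\rangle$ and $V_l^\top z/\tau=us+v$. Identity (B.1) holds on a linear subspace of triples $(u,a,v)$, so it can be polarised there. Writing $\hat E_s$ for the symmetric multilinear form of $E_s$, we get
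$$(F-x'^\otimes)(z_1,\dots,z_m)=\hat E_s\big((\langle x'_l,z_l\rangle,\ A_l^\top z_l,\ W_l^\top z_l/\tau)_{l\le m}\big).\tag{B.3}$$

*Step 2: making the hidden part linear in one vector per slot.* Let $N:=\lfloor n/(\ell+1)\rfloor$. Draw $H_l$ with the law of $(W_l^\top W_l)^{1/2}$. Independently draw a uniformly random isometry $O_l:\mathbb R^{N(\ell+1)}\to\mathbb R^n$. For $w\in\mathbb R^N$ put
$$W_l(w):=O_l(w\otimes H_l).$$
For every fixed unit vector $w$, the matrix $O_l(w\otimes I)$ is a uniformly random orthonormal frame. By rotation invariance and the polar decomposition, $W_l(w)$ therefore has the law of $W_l$.

Call $(s,x',U^\perp,H,O)$ the *side information*. Except with negligible probability, for all $l$ we have $\|x'_l\|\le2$ and $\|H_l\|_{\rm op}\le2\sqrt\tau$, and every entry of $U_l^\perp$ has magnitude at most $1$. Assume these bounds, and substitute $W_l=W_l(w_l)$ in (B.2). Then:

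- each column of $W_l/\tau$ is a linear function of $w_l$, of operator norm at most $2/\sqrt\tau$;
- each column of $A_l$ is an affine function of $w_l$, whose constant and linear parts both have norm at most $3$.

In (B.3), each monomial of $E_s$ contributes an average of tensor products of these columns and the vectors $x'_l$, with one factor per slot. A monomial of degree $i$ in $v$ has $i$ factors that are columns of some $W_l/\tau$. Expand the affine factors, and collect terms by the set $J$ of slots in which $w_l$ occurs. A monomial of degree $i$ contributes only to sets with $|J|\ge i\ge j$. Thus
$$F-x'^\otimes=\sum_{|J|\ge j}\mathcal L_J\Big(\bigotimes_{l\in J}w_l\Big),\tag{B.4}$$
where the linear maps $\mathcal L_J$ can be computed efficiently from the side information.

The operator norm of a tensor product of maps is the product of their norms. The weight bound of Lemma 2 therefore gives
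$$\|\mathcal L_J\|_{\rm op}\le C\big(M^{1/j}\tau^{-1/2}\big)^{|J|}\le Cn^{(1/4-\delta)|J|}.\tag{B.5}$$
Here we used $M^{1/j}\le n^{\delta/2}$ and $\tau^{-1/2}\le Cn^{1/4-3\delta/2}$.

*Step 3: preparing the hypergraph.* Take an instance of Assumption 1 with $m(N+1)$ vertices and $\kappa=(1-\delta)/2$. Its clique size $K$ is at least $n^{1/2-\delta}$ for large $n$. Split the vertices into $m$ equal parts, and keep only the potential edges that have one vertex in each part.

Put $\zeta:=1/\log n$, and let $\varphi$ be the standard normal density. Replace each present edge by a draw from $N(\zeta,1)$. Replace each absent edge by a draw from the density proportional to $[2\varphi(t)-\varphi(t-\zeta)]_+$. The expression in brackets is nonnegative for $t\le(\log2)/\zeta$. Hence a fair bit is mapped to within negligible total variation of $N(0,1)$.

A *guess* consists of a marked vertex in each part, and integers $K_l\in[K/2m,K]$ for $l\le m$. It is *correct* if the marked vertices lie in the clique and part $l$ contains exactly $K_l$ other clique vertices. There are polynomially many guesses. When a clique is planted, a correct guess exists with probability $1-o(1)$.

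Given a guess, let $Z_J$ be the subarray whose $l$th index is unmarked for $l\in J$ and marked for $l\notin J$. These subarrays are disjoint. Up to negligible total variation, they behave as follows.

- If there is no clique, they are independent standard Gaussian arrays.
- Given the clique and a correct guess, they are independent standard Gaussian arrays shifted by $\beta_J\bigotimes_{l\in J}w_l$. Here $\beta_J:=\zeta\prod_{l\in J}\sqrt{K_l}$, and $w_l$ is the normalised indicator of the unmarked clique vertices in part $l$.

*Step 4: simulation.* Draw $n$ independent copies of the side information, indexed by $k$. Define a linear map
$$\mathcal M(Z):=\Big(\lambda\sum_{|J|\ge j}\beta_J^{-1}\mathcal L_J^{(k)}Z_J\Big)_{k\le n}.$$
By (B.5) and $j\delta\ge10$,
$$\beta_J^{-1}\|\mathcal L_J^{(k)}\|_{\rm op}\le Cn^{-\delta|J|/2}\log n\le Cn^{-5}\log n.$$
Hence $\|\mathcal M\|_{\rm op}\le1$ for large $n$. With a fresh standard Gaussian vector $Z'$, output the $n$ pairs
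$$\Big(\lambda(x'^{(k)})^\otimes+\big[\mathcal MZ+(I-\mathcal M\mathcal M^\top)^{1/2}Z'\big]_k,\ \ x'^{(k)}\Big),\qquad k\le n.$$

Given the side information and any planted clique, the vector in square brackets is Gaussian with identity covariance. If there is no clique its mean is zero, so for every guess the outputs are independent spiked pairs. If the guess is correct, (B.4) shows that the $k$th array has mean $\lambda F^{(k)}$. By Step 2, the outputs are then independent decoy pairs. Both statements hold up to negligible total variation.

*Step 5: detecting the clique.* Suppose that a distinguisher has advantage greater than $n^{-1/4}$ for infinitely many $n$. Take as advice $n$ and its acceptance probability on sp iked pairs. For each guess, run it on the $n$ outputs. Report a clique if, for some guess, the acceptance frequency differs from that probability by more than $n^{-1/4}/2$.

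By Hoeffding's inequality, a frequency deviates this far from its mean with probability at most $2e^{-\sqrt n/2}$. A union bound over the guesses shows that the false alarm probability is $o(1)$. A correct guess detects the clique with probability $1-o(1)$. This contradicts Assumption 1. ∎

### B.4 Proof of Theorem 2

*Construction.* Put
$$t:=\lceil\log^2d\rceil,\qquad T:=t^3,\qquad n:=\lfloor d/(mT)\rfloor,\qquad \sigma:=(2\sqrt{mT})^{-1}.$$
A list of blocks $x^{(1)},\dots,x^{(T)}$ defines the point $z=\sigma(x^{(1)},\dots,x^{(T)},0)\in\mathbb R^d$. This point lies in $X$ whenever all slots have norm at most $2$.

Independently of $f_\star$, choose a uniformly random set $\mathcal G$ of $t$ block indices. For $i\in\mathcal G$, let $Y_i$ be the array of those coefficients $\xi_\alpha$ in (1) whose monomial takes exactly one coordinate from each slot of block $i$. These monomials have $\alpha!=1$. For $i\notin\mathcal G$, let $Y_i$ be an independent decoy array with its own key. We call these choices, together with $f_\star$, the *task*.

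A *neutral* draw in block $i$ has law $\mathcal N$ if $i\in\mathcal G$, and is $x(s)$ for a fresh uniform seed otherwise. An *active* draw is $\mathsf S(Y_i)$. We define three raw examples.

- A *negative* example is neutral in every block.
- A *positive* example is active on a uniformly random subset $\Sigma$ of the blocks, and neutral elsewhere.
- A *shifted* example is obtained from a negative one. Choose a uniformly random subset $\Sigma$. In each block of $\Sigma\setminus\mathcal G$, replace $x(s)$ by $x'(s)$, with the same seed.

*Margins.* In this paragraph, probabilities are joint over the task and one example. Except with negligible probability, all slots have norm at most $2$. For neutral decoy draws this follows from Lemma 3(1) and Assumption 2.

Write $p(z):=\sum_{|\alpha|\le m}\xi_\alpha z^\alpha/\sqrt{\alpha!}$, so that $f_\star(z)=e^{-\|z\|^2/2}(Lp(z)/\sqrt d-2)$. Decompose
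$$p(z)=\sigma^m\sum_{i\in\mathcal G}Y_i(x^{(i)})+p_0(z).$$
Given $\mathcal G$, the coefficients of $p_0$ are independent of the example. So, given $\mathcal G$ and $z\in X$, the value $p_0(z)$ is a centred Gaussian of variance at most $e$. Likewise, given a neutral genuine block with slots of norm at most $2$, the value $Y_i(x^{(i)})$ is a centred Gaussian of variance at most $4^m$. Except with negligible probability, all these terms together contribute $o(1)$ to $Lp(z)/\sqrt d$. A negative example therefore has
$$f_\star(z)\le-(2-o(1))e^{-1/2}\le-1.$$

Now take a positive example. By Lemma 1, every active block contributes a nonnegative amount. Each genuine block is, independently, active with $Y_i(x^{(i)})\ge\lambda/2$ with probability $1/2-o(1)$. At least one such block exists, except with the negligible probability $(2/3)^t$. Its contribution to $Lp(z)/\sqrt d$ is at least
$$\frac{L\sigma^m\lambda}{2\sqrt d}=\Omega\big(LT^{-(m+1)/2}\big)=\Omega\big((\log d)^{m-3}\big),$$
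which tends to infinity. Hence $f_\star(z)\ge1$.

*The three distributions.* By Markov's inequality, for all but a negligible fraction of tasks, a raw example of either label $y$ satisfies $z\in X$ and $yf_\star(z)\ge1$ except with negligible probability. For these tasks, let $\mu_\pm$ be the raw laws conditioned on that event. For the remaining tasks, let all three distributions be the point mass at $0$. This proves part 1.

Define $\nu_-$ by shifting a conditioned negative example $z$ to $z'$, but keep $z'=z$ if the result would leave $X$ or violate $\|z-z'\|_\infty\le r/\sqrt d$. This proves part 2.

By Lemma 3(2), with probability $1-O(Tn^{-1/5})$ the raw shift satisfies
$$\|z-z'\|_\infty\le2\sigma\theta n^{-1/2}\log n\le\frac{2\theta\log n}{\sqrt d}\le\frac r{\sqrt d},$$
since $2\delta<\epsilon$. So the exception in the definition of $\nu_-$ has probability $o(1)$. The conditioning changes polynomially many draws by a negligible amount. It therefore suffices to prove part 3 for the raw examples.

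*Indistinguishability.* We may even give the algorithm all the arrays $Y_i$. Consider an *ideal* experiment in which every $Y_i$ is standard Gaussian, every neutral draw has law $\mathcal N$, and the test point is positive. We show that both real experiments are indistinguishable from it.

Begin with a shifted test point. Draw a block $x'(s)$ for every decoy, whether or not the test point uses it.

1. Replace the neutral decoy draws seen by the algorithm, one at a time, by draws from $\mathcal N$. Each uses a seed that appears nowhere else in the algorithm's view. The rest of the experiment can be simulated efficiently. By Assumption 2 and Lemma 3(1), the acceptance probability changes by a negligible amount.

2. Each key now enters only through one decoy pair. Replace these pairs, one at a time, by spiked pairs, and then by pairs $(G,\mathsf S(G))$. By Lemmas 4 and 1, the total change is at most $Tn^{-1/4}+O(T/n)=o(1)$.

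3. The set $\mathcal G$ now affects only the set of active blocks in the test point, which is $\Sigma\setminus\mathcal G$. Given $\mathcal G$, the density of this set with respect to the uniform law is $2^t$ on sets disjoint from $\mathcal G$, and $0$ elsewhere. Average over $\mathcal G$, and let $\mathcal G'$ be an independent copy. The $\chi^2$ divergence from the uniform law satisfies
$$1+\chi^2=\mathbb E\,2^{|\mathcal G\cap\mathcal G'|}\le\sum_{i=0}^t\binom ti\Big(\frac tT\Big)^i\le e^{t^2/T}=1+o(1).$$
We may therefore replace $\Sigma\setminus\mathcal G$ by a uniform set, which gives the ideal experiment.

With a positive test point, the first two replacements already give the ideal experiment. Part 3 follows from the triangle inequality. ∎

### B.5 Proof of Theorem 1 and Corollary 1

For (a), apply Theorem 3 with $B=d^{m/2}$, $\Lambda=d^{1/4}$ and $N=64d^{m+2}$. By Propositions 1 and 2, with probability $1-o(1)$ the function $f_\star$ is admissible in the infimum. This event does not involve $\mu$. Now apply (L).

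For (b), let $\mu$ have a uniform label and class laws $\mu_+,\mu_-$. Let $\nu$ have a uniform label and class laws $\mu_+,\nu_-$. By Theorem 2, $\nu\in\mathrm B(\mu,r)$, and $R_\mu(f_\star)=0$ with probability $1-o(1)$.

Given a learner, consider the algorithm that trains $h$ and accepts its test point $z$ with probability $(1+\operatorname{clip}h(z))/2$. Since $[1-yh]_+\ge1-y\operatorname{clip}h$, part 3 of Theorem 2 gives
$$\mathbb E\,R_{\mu,r}(h)\ \ge\ \mathbb E\,R_\nu(h)\ \ge\ 1-\frac12\,\mathbb E\Big[\int\operatorname{clip}h\,d\mu_+-\int\operatorname{clip}h\,d\nu_-\Big]=1-o(1).$$

Corollary 1 follows from this, (L) and Proposition 1. ∎

## C Proofs on the Lipschitz regularisation of kernel methods

### C.1 Proof of Theorem 3

*The Lipschitz bound.* Let $S$ be a symmetric tensor of order $j+1$. Its unfolding has $\lceil j/2\rceil$ indices on one side and $\lfloor j/2\rfloor+1$ on the other. Contracting an index on the second side with a unit vector $v$ gives
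$$\|S(v,\cdot)\|_\flat\le\|S\|_\flat.$$
Moreover $\partial_vD_j=(j+1)D_{j+1}(v,\cdot)$, where $D_{m+1}=0$.

Put $g:=\max\{\Lambda,\gamma_f\}$, and restrict all functions to a unit-speed segment in $X$. The function $g$ is the maximum of the finitely many Lipschitz functions $\max\{\Lambda^j,\|D_j\|_\flat\}^{1/j}$. At almost every point, its derivative equals that of one attaining the maximum. For that $j$,
$$|g'|\le\frac1j\,g^{1-j}(j+1)\|D_{j+1}\|_\flat\le\frac{j+1}j\,g^2\le2g^2.$$
So $\chi:=\Lambda/g$ satisfies $|\chi'|\le2\Lambda$.

Where $|f|\le1$, we have
$$\|\nabla f\|=\big\|e^{-\|x\|^2/2}\nabla P-xf\big\|\le\|D_1\|_\flat+1\le g+1.$$
Elsewhere $\operatorname{clip}f$ is locally constant. Since $h_f=\chi\operatorname{clip}f$, almost everywhere on the segment
$$|h_f'|\le2\Lambda+\chi(g+1)\le3\Lambda+1\le4\Lambda.$$
The set $X$ is convex, and projection onto it is nonexpansive. Hence $\operatorname{lip}(h_f)\le4\Lambda$.

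*The risk bound.* For $x\in X$,
$$[1-yh_f]_+=1-\chi y\operatorname{clip}f\le(1-y\operatorname{clip}f)+(1-\chi).$$
The first term is at most $[1-yf]_+$. The second vanishes if $g=\Lambda$. Otherwise, for an index $j$ attaining the maximum in $\gamma_f$,
$$1-\chi\le g/\Lambda-1\le(g/\Lambda)^j-1=\Lambda^{-j}\|D_j\|_\flat-1.$$
Thus $R_\mu(h_f)\le\mathbb E_\mu\phi(f;\cdot)$ for every $f$. If $\sup_X\gamma_f\le\Lambda$, then $\mathbb E_\mu\phi(f;\cdot)=R_\mu(f)$.

Write $P(x)=\sum_{i\le m}\langle S_i,x^{\otimes i}\rangle$ with each $S_i$ symmetric. Then $\|f\|_{\mathcal H}^2=\sum_ii!\,\|S_i\|_F^2$. For $x\in X$, with $D_0:=P$,
$$\sum_{j=0}^m\|D_j(x)\|_F\le\sum_i2^i\|S_i\|_F\le\Big(\sum_i\frac{4^i}{i!}\Big)^{1/2}\|f\|_{\mathcal H}\le e^2\|f\|_{\mathcal H}.$$
Each $D_j(x)$ is linear in $f$, so $\phi$ is convex and $8$-Lipschitz in the RKHS norm. Fact 4, applied to the ball of radius $B$ in $\mathcal H_m$, gives the risk bound.

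A subgradient of $\phi$, or an evaluation of $h_f$, requires $m$ singular value computations on matrices with at most $d^m$ entries. This gives the running time. ∎

### C.2 Proof of Propositions 1 and 2

The polynomial $p(x)=\sum_{|\alpha|\le m}\xi_\alpha x^\alpha/\sqrt{\alpha!}$ has the law of
$$\sum_{i=0}^m\langle G_i,x^{\otimes i}\rangle/\sqrt{i!},$$
where the $G_i$ are independent standard Gaussian arrays of order $i$. The polynomial associated with $f_\star$ is $P=Lp/\sqrt d-2$.

By Fact 1, with probability $1-o(1)$ we have $\|G_i\|_{\rm inj}\le C\sqrt d$ for every $i$. Then
$$|P(x)|+\|\nabla P(x)\|\le CL(1+\|x\|)^m$$
on all of $\mathbb R^d$. Multiplying by the Gaussian factor gives $\operatorname{lip}(f_\star)\le CL$. Also $\sum_\alpha\xi_\alpha^2=(1+o(1))d^m/m!$ with probability $1-o(1)$, which gives both bounds on $\|f_\star\|_{\mathcal H}$. This proves Proposition 1.

Now fix $1\le j\le i\le m$. The tensor $\nabla^j\langle G_i,x^{\otimes i}\rangle$ is a sum of at most $i!$ terms. Each term permutes the indices of $G_i$ and contracts $i-j$ of them with $x$. For every $x\in X$, the operator norm of its unfolding is at most the injective norm of a reshaping of $G_i$ into an array of shape
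$$d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}\times d\times\dots\times d.$$
By Fact 1, with probability $1-o(1)$ all of these finitely many norms are at most $Cd^{\lceil j/2\rceil/2}\le Cd^{(j+1)/4}$. Hence, for large $d$,
$$\sup_X\|D_j\|_\flat\le CLd^{(j-1)/4}\le d^{j/4}.$$
This is the first claim of Proposition 2.

For the second claim, take any $f\in\mathcal H_m$ and restrict it to a line through the origin. The restriction lies in the space $\mathcal H_m$ of one variable. The Lipschitz constant is a norm on that space, since its members vanish at infinity. By equivalence of norms in dimension $m+1$, each homogeneous part of $P$ is bounded by $C\operatorname{lip}(f)$ on the unit sphere. Polarisation then gives $\|D_j(x)\|_{\rm inj}\le C\operatorname{lip}(f)$ for $x\in X$.

Each of the $d^{j-1}$ fibres of $D_j(x)$ along its last index has Euclidean norm at most $\|D_j(x)\|_{\rm inj}$. Therefore
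$$\|D_j(x)\|_\flat\le\|D_j(x)\|_F\le C\operatorname{lip}(f)\,d^{(j-1)/2}\le\max\{C\operatorname{lip}(f),\sqrt d\}^j.$$
This proves Proposition 2. ∎

### C.3 Comparison with the RKHS gradient bound

The matrix $G^\top G$ of Cranko et al. (2020) has entries $\langle\partial_if,\partial_{i'}f\rangle_{\mathcal H}$. Let $f=Pe^{-\|\cdot\|^2/2}\in\mathcal H_m$, and give each polynomial the norm of the corresponding member of $\mathcal H$. In the basis $e_\alpha$ one reads off
$$\|x_iP\|\ge\|P\|,\qquad\sum_{i=1}^d\|\partial_iP\|^2\le m\|P\|^2.$$
Hence some $i$ satisfies
$$\|\partial_if\|_{\mathcal H}=\|\partial_iP-x_iP\|\ge\big(1-\sqrt{m/d}\big)\|f\|_{\mathcal H}.$$
The largest eigenvalue is at least every diagonal entry. By Proposition 1, with probability $1-o(1)$ the bound $\lambda_{\max}(G^\top G)^{1/2}$ for $f_\star$ is therefore at least $(1-o(1))d^{(m-1)/2}$.
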